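# A Square-Root Law for Index Construction in Generative Retrieval: An Algorithm and a Matching Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Generative retrieval places $N$ items in $k$ buckets of size $z$ and trains a decoder to generate the bucket of a relevant item. Li et al. (2025) bounded the decoder's loss from below by the Average Partition Entropy (APE) of the index, and posed the problem of minimizing APE over balanced indices. Their method has no guarantee relative to the optimum, OPT. For every fixed $\varepsilon>0$, we give a polynomial-time algorithm that returns, on every dataset, an exactly balanced index with

$$\mathrm{APE}\le(1+\varepsilon)\,\Gamma\big(\mathrm{OPT}+O_\varepsilon(1)\big),\qquad \Gamma(h)=\tfrac12\Big(h+\sqrt{h^2+4h\log z}\Big).$$

We then prove a matching conditional lower bound. Whenever $\log z$ and $\mathrm{OPT}<\log k$ are fixed fractions of $\log N$, no polynomial-time algorithm improves on $\min\{\Gamma(\mathrm{OPT}),\log k\}$ by $\varepsilon\log N$. This assumes a new hypothesis: a hidden zero block shared by a constant number of binary matrices of dimension $\Theta(n)$ cannot be detected in time $2^{O(n)}$. Without any hypothesis, the same bound holds against polynomial tests of degree $o((\log N)^{1/4})$. Both lower bounds use the polynomial Freiman–Ruzsa theorem and reach arbitrarily large approximation ratios.

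## 1 INTRODUCTION

The index limits what a generative retriever can learn. If the positive items of a query are scattered over many buckets, even a perfect decoder has to spread its probability over all of them. This paper asks how good an index can be built in polynomial time.

### 1.1 PRIOR METHODS AND LIMITATIONS

Most indices are obtained by clustering item embeddings. Li et al. (2025) proposed to build the index from query–item interactions instead. They introduced APE as the objective, and trained a decoder to imitate an EM algorithm for it.

Their theorem concerns one greedy step on random interactions: given the bucket distributions that an index induces on the queries, the step recovers that index. It applies to good and bad indices alike, so it leaves open how close any efficient method can come to OPT.

### 1.2 OUR SOLUTION

Our algorithm builds one bucket at a time. It starts from a single item and updates a distribution on items by two moves: averaging through the queries, as EM does, and conditioning on one query. A potential argument shows that a short sequence of moves exposes a good bucket.

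For the lower bound, items are binary vectors and queries are fibers of linear maps. A hidden subspace gives a good index. The main task is to show that, without such a subspace, every index is bad, including the nonlinear ones.

### 1.3 OUR CONTRIBUTIONS

- **Algorithm (Theorem 1).** We obtain the guarantee above with exact balance and no assumption on the data. Its leading term is at most $\mathrm{OPT}+\sqrt{\mathrm{OPT}\log z}$.
- **Conditional optimality (Theorem 2).** Under the Zero Block Hypothesis of Section 5.1, the curve is optimal up to $\varepsilon\log N$ for all fixed exponents. In particular, the hypothesis rules out a guarantee of $C\cdot\mathrm{OPT}+o(\log N)$ for every constant $C$.
- **Unconditional evidence (Theorem 3).** Polynomial tests of degree $o((\log N)^{1/4})$ fail along the same curve.

These results are asymptotic. The constants are too large to give useful bounds on current benchmarks.

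## 2 RELATED WORK

**Entropy Objectives.** Bessa et al. (2026) optimize a balanced cross-entropy objective for vector search by alternating minimization. Related problems without a capacity constraint are known to be hard (Cicalese & Laber, 2018; Bruno & Vaccaro, 2026). These works give no approximation guarantee for APE.

**The Log-Density Method.** The closest earlier work is that of Chlamtáč, Dinitz & Makarychev (2017). Building on Bhaskara et al. (2010), they approximate Minimum Union on $N$ sets within $N^{1/4+\varepsilon}$. Our two moves are probabilistic versions of their backbone and hair steps. Our potential function handles entropy and arbitrary weights, and gives the dependence on OPT.

Their lower bound assumes that planted dense subhypergraphs are hard to detect when the planted part has at most $\sqrt N$ hyperedges. For larger parts, simple tests beat the log-density threshold (Dhawan et al., 2023). On our curve, their range corresponds to ratios $\Gamma(h)/h\le2$. Our instances cover the whole curve.

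**Additive Combinatorics.** We use the polynomial Freiman–Ruzsa (PFR) theorem of Gowers et al. (2025). Li & Zhong (2024) used it to turn dimension expanders into linear condensers, and Abbe et al. (2024) used it to prove entropy polarization. Lemma 4 follows this line. Our reduction also needs the converse behavior: a hidden subspace must pass through the same maps with almost no gain in entropy rate.

## 3 A MEASURE OF A BUCKET: PRICE

A dataset is a joint law $P$ of a query $X$ and an item $Y$, with $m$ queries and $N$ items. In Li et al. (2025), $X$ is uniform and $Y$ is uniform on the positives of $X$. Our algorithm allows any $P$, and our hard datasets have their form. For an index Idx,

$$\mathrm{APE}(\mathrm{Idx})=H(\mathrm{Idx}(Y)\mid X).$$

For a set $S$ of items, define

$$C(S)=\sum_xP(x)\,P(S|x)\log\frac1{P(S|x)},\qquad \mathrm{price}(S)=\frac{C(S)}{P(S)}.$$

APE is the sum of $C$ over the buckets, so it is their average price, weighted by $P$. The function $C$ is submodular because $-t\log t$ is concave.

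For a distribution $\nu$ on items, put

$$\hat\nu(x)=\sum_y\nu(y)P(x|y),\qquad \nu_x(y)=\frac{\nu(y)P(x|y)}{\hat\nu(x)}.$$

Logarithms are natural, except in Appendices C and D.

## 4 METHODOLOGY

### 4.1 PROBLEM FORMULATION AND MOTIVATION

An index is *balanced* if each of its $k$ buckets has exactly $z=N/k$ items. OPT is the least APE of a balanced index. For a multi-layer index, APE is measured at the leaves, so $k$ counts leaves and the buckets may be named by arbitrary token sequences.

Write $a=\log z$. For $h>0$, the number $c=\Gamma(h)$ is the positive solution of

$$c^2=h(a+c).\tag{1}$$

**Theorem 1.** *For every $\varepsilon\in(0,1]$ there are a constant $K_\varepsilon$ and a deterministic algorithm with the following guarantee. On every dataset, it uses $(mN)^{O(1/\varepsilon)}$ arithmetic operations and logarithms, and returns a balanced index with*

$$\mathrm{APE}\le(1+\varepsilon)\,\Gamma(\mathrm{OPT}+K_\varepsilon).$$

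The proof is in Appendix B. Every index has APE at most $\log k$, and (1) gives $c-h=ac/(a+c)$. Hence the output also satisfies

$$\mathrm{APE}\le\mathrm{OPT}+\frac{\log z\,\log k}{\log N}+\varepsilon\log k+K_\varepsilon\le \mathrm{OPT}+\Big(\frac14+\varepsilon\Big)\log N+K_\varepsilon .$$

### 4.2 PROBES AS INDEXER

Set aside the items with $P(y)=0$. There are two moves on a distribution $q$ over items.

- **Walk:** replace $q$ by $q'(y)=\sum_x\hat q(x)P(y|x)$.
- **Condition:** choose $x$ with $\hat q(x)>0$, and replace $q$ by $q_x$.

A *probe* is a distribution obtained from a point mass by at most $a$ moves, of which at most $1/\varepsilon$ are conditioning moves. A probe gives each item the possibly infinite score

$$s_q(y)=\sum_xP(x|y)\log\frac{P(x)}{z\,P(y)\,\hat q(x)}.\tag{2}$$

**Selection.** Let $\mathcal U$ be the set of unassigned items. For each probe $q$, let $B_q$ consist of the $\min(z,|\mathcal U|)$ items of $\mathcal U$ with the lowest scores. Find a nonempty subset of $B_q$ of least price. Among these subsets and the singletons of $\mathcal U$, select the cheapest and remove it from $\mathcal U$. Repeat until $\mathcal U$ is empty.

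**Assignment.** List the selected sets one after another, and append the items set aside. Cut the list into consecutive buckets of size $z$.

### 4.3 INFERENCE

Suppose the decoder outputs the exact conditional probabilities. Beam search of width $b$ then keeps every prefix of probability at least $1/b$. By Markov's inequality, it misses the bucket of a random positive item with probability at most $\mathrm{APE}/\log b$. So if $\mathrm{OPT}=o(\log N)$, our index attains candidate recall $1-o(1)$ with a beam of width $N^{o(1)}$.

### 4.4 COMPLEXITY ANALYSIS

There are $N(m(a+1))^{O(1/\varepsilon)}$ probes and at most $N$ selections. To find a least-price subset, start with $A=B_q$. Minimize $C-\mathrm{price}(A)\cdot P$ over subsets of $A$ (Schrijver, 2000). If the minimum is negative, replace $A$ by a minimizer and repeat. By submodularity, the minimizer contains every least-price subset. The set shrinks in each round, so at most $z$ rounds are needed.

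## 5 OPTIMALITY

We address three questions.

**RQ1** Can an efficient algorithm improve on $\Gamma$?

**RQ2** What can be proved without a hardness hypothesis?

**RQ3** Does the construction apply beyond APE?

### 5.1 SETTINGS

**Gap Problem.** Fix $\alpha\in(0,1)$ and $0<\eta<1-\alpha$, and let

$$\tau=\min\Big\{1-\alpha,\ \tfrac12\big(\eta+\sqrt{\eta^2+4\alpha\eta}\big)\Big\}.$$

If $\log z=\alpha\log N$ and $\mathrm{OPT}\le\eta\log N$, Theorem 1 attains an exponent $\mathrm{APE}/\log N$ at most $\tau+\varepsilon$ for any fixed $\varepsilon>0$ and large $N$.

For $0<\varepsilon<(\tau-\eta)/2$, consider datasets with $|\log z/\log N-\alpha|\le\varepsilon$. Call one *low* if $\mathrm{OPT}\le(\eta+\varepsilon)\log N$, and *high* if $\mathrm{OPT}\ge(\tau-\varepsilon)\log N$.

**Zero Blocks.** Let $\mathbb F=\mathbb F_2$. An instance of $\mathrm{ZB}(\kappa,\gamma,d)$ consists of linear maps $g_1,\dots,g_d:\mathbb F^n\to\mathbb F^{n'}$, with $n\le n'\le2n$. The task is to distinguish two cases.

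- **Yes:** some subspace $U$ of dimension $\lfloor\kappa n\rfloor$ has $\dim\sum_ig_iU\le(\kappa+\gamma)n'$.
- **No:** every subspace $U$ of dimension at least $\gamma n$ has $\dim\sum_ig_iU\ge(1-\gamma)n'$.

In the Yes case, the matrices share a large zero block in suitable bases.

**Zero Block Hypothesis.** *For every rational $\kappa\in(0,1)$ and every sufficiently small $\gamma>0$, there is a constant $d$ such that no randomized algorithm solves $\mathrm{ZB}(\kappa,\gamma,d)$ in time $2^{O(n)}$.*

This hypothesis is new, and we do not derive it from a standard assumption. Exhaustive search takes time $2^{O(n^2)}$. For square matrices, a subspace whose dimension strictly shrinks can be found in polynomial time (Ivanyos et al., 2018), so the slack $\gamma$ matters. The problem is a bilinear analogue of recognizing an Oil and Vinegar key. Attacks on that scheme (Kipnis et al., 1999; Ran, 2025) run in time $2^{O(n)}$ using linearly many forms. We know no such attack with a constant number of forms and linear slack.

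### 5.2 OVERALL LOWER BOUND

The following theorem answers **RQ1** conditionally.

**Theorem 2.** *Assume the Zero Block Hypothesis. For all $\alpha,\eta,\varepsilon$ as in Section 5.1, no randomized polynomial-time algorithm distinguishes low datasets from high datasets.*

The proof is in Appendix C. APE can be evaluated efficiently, so it is also hard to construct an index with APE below $(\tau-\varepsilon)\log N$ on low datasets.

Two cases are worth stating. At $\alpha=1/2$ and $\eta=1/4$, the theorem shows that the constant $1/4$ in Section 4.1 is optimal under the hypothesis. As $\eta\to0$, the ratio $\tau/\eta\sim\sqrt{\alpha/\eta}$ is unbounded, and the square-root term is needed with its exact leading constant.

### 5.3 LOW-DEGREE ANALYSIS

For **RQ2**, we use the weak-separation criterion that Dhawan et al. (2023) apply to planted hypergraphs.

**Theorem 3.** *For all $\alpha,\eta,\varepsilon$ as in Section 5.1, there are distributions $\mathcal P$ and $\mathcal N$ on binary $m\times N$ interaction matrices, for a sequence $N\to\infty$ with $m=O(N)$, such that:*

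1. *With probability $1-o(1)$, a sample from $\mathcal P$ is low and a sample from $\mathcal N$ is high.*
2. *Every real polynomial $f$ of degree $o((\log N)^{1/4})$ in the matrix entries satisfies*

$$|\mathbb E_{\mathcal P}f-\mathbb E_{\mathcal N}f|\le o(1)\Big(\sqrt{\mathrm{Var}_{\mathcal P}f}+\sqrt{\mathrm{Var}_{\mathcal N}f}\Big).$$

The proof is in Appendix D. The theorem covers all linear combinations of bounded-size subgraph counts. Like other low-degree bounds, it says nothing about algebraic methods such as Gaussian elimination.

### 5.4 CASE STUDY: MINIMUM UNION

For **RQ3**, consider choosing $p$ out of $N$ given sets so as to minimize their union.

**Corollary 4.** *Assume the Zero Block Hypothesis. For every rational $\kappa\in(0,1)$ and every $\varepsilon>0$, Minimum Union with $p=N^{\kappa+o(1)}$ has no polynomial-time $N^{\kappa(1-\kappa)-\varepsilon}$-approximation, even for sets of constant size.*

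This is the log-density exponent of Chlamtáč et al. (2017). Their conjecture covers only $\kappa\le1/2$.

## 6 CONCLUSION AND FUTURE WORK

A balanced index can be built in polynomial time with APE close to $\min\{\Gamma(\mathrm{OPT}),\log k\}$. Under the Zero Block Hypothesis, this is the polynomial-time threshold at the scale of $\log N$. The main open problem is to derive that hypothesis from a standard assumption, or to refute it. Our lower bounds also leave open the best guarantee when $\mathrm{OPT}=o(\log N)$.

# APPENDIX

## A NOTATIONS

| Notation | Description |
|:--|:--|
| $\mathbb E_\nu$ | Expectation over $y\sim\nu$ and $x\sim P(\cdot\mid y)$ |
| $I_\nu$ | Mutual information of this pair |
| $\mathrm{KL}$ | Relative entropy |
| $p_y$ | Price of the singleton $\{y\}$ |

The soft analogue of price is

$$\mathrm{cost}(\nu)=\mathbb E_\nu\log\frac{\nu_x(y)}{P(y|x)}=\mathrm{KL}(\nu\|P_Y)-\mathrm{KL}(\hat\nu\|P_X)=\mathbb E_\nu p_y-H(\nu)+I_\nu .\tag{3}$$

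For every item distribution $q$, expanding the logarithms gives

$$\mathbb E_\nu\mathrm{KL}(P(\cdot|y)\|\hat q)=I_\nu+\mathrm{KL}(\hat\nu\|\hat q),\qquad s_q(y)=p_y+\mathrm{KL}(P(\cdot|y)\|\hat q)-a.\tag{4}$$

A nonnegative integer variable with mean $\mu$ has entropy at most $1+\log(1+\mu)$. A positive continuous variable with mean $\mu$ has differential entropy at most $1+\log\mu$.

## B PROOF OF THEOREM 1

We may assume $z\ge2$, since all balanced indices have the same APE when $z=1$.

### B.1 ROUNDING AND REGULARIZATION

The first lemma is a form of a known channel-simulation bound (Li & El Gamal, 2018; Goc & Flamich, 2024).

**Lemma 1.** *Some nonempty subset of the support of $\nu$ has price at most $\mathrm{cost}(\nu)+\log(1+\mathrm{cost}(\nu))+2$.*

*Proof.* Let $w(y)=\nu(y)/P(y)$ and $A_t=\{w>t\}$, so that $\int_0^\infty P(A_t)\,dt=1$.

Fix $x$ with $\bar w=\hat\nu(x)/P(x)>0$, and put $D_x=\mathrm{KL}(\nu_x\|P(\cdot|x))$. Draw $y\sim\nu_x$, and then draw $T$ uniformly from $[0,w(y)/\bar w]$. The density of $T$ at $t$ is $P(A_{t\bar w}|x)$. Writing $\mathsf h$ for differential entropy, we get

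$$\int_0^\infty P(A_t|x)\log\frac1{P(A_t|x)}\,dt=\bar w\,\mathsf h(T).$$

For $V=\log(1+T)$, Jensen's inequality gives

$$\mathbb EV\le D_x+\mathbb E_{y\sim\nu_x}\log(1+\bar w/w(y))\le D_x+1.$$

Therefore $\mathsf h(T)=\mathsf h(V)+\mathbb EV\le D_x+\log(1+D_x)+2$. Average over $x$, using $P(x)\bar w=\hat\nu(x)$ and concavity. This bounds $\int C(A_t)\,dt$ by the stated quantity, so some nonempty $A_t$ has at most that price. ∎

**Lemma 2.** *If $|S_0|\le z$ and $\mathrm{price}(S_0)\le h$, there is a nonempty $S\subseteq S_0$ such that every $y\in S$ satisfies*

$$\frac{P(S)}{P(y)}\le2z,\qquad \sum_xP(x|y)\log\frac1{P(S|x)}\le h+3.\tag{5}$$

*Proof.* Split $S_0$ into pieces by repeatedly removing all items whose mass is at least $1/(2z)$ times the remaining mass. Each round removes at least half of that mass. Given $Y\in S_0$, the number of the piece containing $Y$, counted from zero, therefore has mean at most 1 and entropy below 2. By the chain rule, the pieces have total $C$ at most $C(S_0)+2P(S_0)$. So one piece has price at most $h+2$.

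Let $S$ be a least-price nonempty subset of that piece. The first inequality holds by construction. By minimality, $C(S)-C(S\setminus\{y\})\le(h+2)P(y)$. By concavity of $-t\log t$, the left side is at least

$$P(y)\Big(\sum_xP(x|y)\log\frac1{P(S|x)}-1\Big).$$

This gives the second inequality. ∎

### B.2 ONE SELECTION

**Lemma 3.** *Suppose $\mathcal U$ contains a nonempty set of size at most $z$ and price at most $h$. Put $c=\Gamma(h+6)$ and $c'=(1+\varepsilon)c$. Then the selected set has price at most $G(h):=c'+\log(1+c')+2$.*

*Proof.* Suppose not. Then the following hold for every probe $q$.

- (i) Every $y\in\mathcal U$ has $p_y>c$, because singletons are candidates.
- (ii) Every $\nu$ supported on $B_q$ has $\mathrm{cost}(\nu)>c'$, by Lemma 1.
- (iii) Every $y\in\mathcal U\setminus B_q$ has $s_q(y)>c'$.

For (iii), note that if such a $y$ exists, then $|B_q|=z$. By (3) and (4), the cost of the uniform distribution on $B_q$ is at most its mean score, which is at most $s_q(y)$.

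Take $S\subseteq\mathcal U$ from Lemma 2. Let $f=P(\cdot|S)$, so that $\hat f(x)=P(x)P(S|x)/P(S)$. Put $\theta=a/(a+c)$. By (1),

$$(1-\theta)a=\theta c,\qquad(1-\theta)c=h+6.\tag{6}$$

For $\nu$ supported on $S$, define

$$J(\nu,q)=(1-\theta)\mathrm{KL}(\nu\|f)+\theta\,\mathrm{KL}(\nu\|q),\qquad\Phi(q)=\min_\nu J(\nu,q)\ge0.$$

When $\Phi(q)$ is finite, the minimizer is $\nu^*\propto f^{1-\theta}q^\theta$, and $J(\nu,q)=\Phi(q)+\mathrm{KL}(\nu\|\nu^*)$.

Start with the point mass at the heaviest item of $S$. Its potential is at most $(1-\theta)a=\theta c\le a$. We show that every probe of finite potential admits a move that lowers the potential.

*Case 1: $\nu^*(B_q)\ge1/2$.* Let $\nu$ be $\nu^*$ conditioned on $B_q$, so that $J(\nu,q)\le\Phi(q)+\log2$. Let $q'$ be the result of a walk, and put $\nu'=\sum_x\hat\nu(x)f_x$. Here $f_x$ is $P(\cdot|x)$ conditioned on $S$. Data processing, (3) and (5) give

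$$\mathrm{KL}(\nu'\|f)\le\mathrm{KL}(\hat\nu\|\hat f)\le\mathrm{KL}(\nu\|f)-\mathrm{cost}(\nu)+h+3,$$

$$\mathrm{KL}(\nu'\|q')\le\mathrm{KL}(\hat\nu\|\hat q)+\mathbb E_\nu\log\frac1{P(S|x)}\le\mathrm{KL}(\nu\|q)+h+3.$$

By (ii) and (6), $\Phi(q')\le\Phi(q)+\log2-3\le\Phi(q)-1$.

*Case 2: $\nu^*(B_q)<1/2$.* Let $\nu$ be $\nu^*$ conditioned on the complement of $B_q$. Again $J(\nu,q)\le\Phi(q)+\log2$. For $x\sim\hat\nu$, the chain rule gives

$$\mathbb E_x\mathrm{KL}(\nu_x\|f)=\mathrm{KL}(\nu\|f)+I_\nu,\qquad\mathbb E_x\mathrm{KL}(\nu_x\|q_x)=\mathrm{KL}(\nu\|q)-\mathrm{KL}(\hat\nu\|\hat q).$$

Put $\bar p=\mathbb E_\nu p_y$. By (4) and (iii),

$$\mathbb E_xJ(\nu_x,q_x)-J(\nu,q)=I_\nu-\theta\,\mathbb E_\nu\mathrm{KL}(P(\cdot|y)\|\hat q)\le I_\nu-\theta(c'+a-\bar p).$$

By (4) applied to $f$, and then (5),

$$I_\nu\le\mathbb E_\nu\log\frac{P(y|x)P(S)}{P(y)P(S|x)}\le-\bar p+a+\log2+h+3.$$

Using (i) and (6), the expected change in $J$ is at most

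$$(1-\theta)a-\theta c'-(1-\theta)\bar p+h+3+\log2\le-\varepsilon\theta c-3+\log2.$$

Hence some $x$ has $\Phi(q_x)\le\Phi(q)-1-\varepsilon\theta c$.

The potential is nonnegative. So any sequence of these moves has length at most $a$ and contains at most $1/\varepsilon$ conditioning moves. Every distribution reached is therefore a probe, and admits a further move. This is a contradiction. ∎

### B.3 THE WHOLE INDEX

Just before the $j$th selection, let $h_j$ be the least price of a nonempty subset of $\mathcal U$ of size at most $z$. Give each item of the $j$th selected set the level $\ell(y)=\lfloor h_j\rfloor$, and let $\mu=\mathbb E\ell(Y)$.

Consider the items of level $\ell$ in one bucket of an optimal index $\mathrm{Idx}^*$. They are all unassigned just before the first selection of level $\ell$. If there are any, their price is therefore at least $\ell$. Summing over buckets and levels gives

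$$\mu\le H(\mathrm{Idx}^*(Y),\ell(Y)\mid X)\le\mathrm{OPT}+1+\log(1+\mu).$$

Hence $\mu\le(1+\varepsilon)\mathrm{OPT}+O_\varepsilon(1)$. This step parallels the greedy algorithm for minimum entropy set cover (Cardinal et al., 2008).

The function $G$ is increasing and concave. By Lemma 3 and Jensen's inequality, the selected sets have total $C$ at most $G(\mu+1)$. Each selected set meets at most two final buckets. Thus

$$\mathrm{APE}\le G(\mu+1)+\log2\le(1+\varepsilon)^2\,\Gamma(\mu+7)+O_\varepsilon(1).$$

We have $\Gamma(\lambda h)\le\lambda\Gamma(h)$ for $\lambda\ge1$, and $\Gamma(h+K)\ge\Gamma(h)+K$ for $K\ge0$. So the bound is at most $(1+\varepsilon)^3\Gamma(\mathrm{OPT}+O_\varepsilon(1))$. Running the algorithm with $\varepsilon/7$ proves Theorem 1. ∎

## C PROOF OF THEOREM 2

From here on, logarithms have base 2. The statements to be proved do not depend on the base.

### C.1 ONE OUTPUT BLOCK

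We use the following case of Gowers et al. (2025, Theorem 1.8), with the Ruzsa distances written out.

**Entropic PFR.** *If $A,A'$ are independent and identically distributed in $\mathbb F^n$, there is a subspace $U$ with*

$$e:=2H(A\bmod U)+\dim U-H(A)\le11\big(H(A+A')-H(A)\big).$$

Since $H(A)\le H(A\bmod U)+\dim U$, we have $e\ge H(A\bmod U)\ge0$. Consequently,

$$H(A)\le\dim U+e,\qquad H(A)-H(A\bmod U)\ge\dim U-e.\tag{7}$$

Fix $\gamma<1/10$ and $d$. Put $\delta=\gamma^2/(68d^2)$, choose an integer $t\ge(d/\delta+1)/\gamma$, and let $\Lambda=tn$. In particular, $2^{-\gamma t}\le\gamma$. For $y=(y_1,\dots,y_t)\in(\mathbb F^n)^t$ and $\lambda\in\mathbb F^t$, write $\lambda y=\sum_j\lambda(j)y_j$.

**Lemma 4.** *Let $g$ be a No instance, and let $Y$ be uniform on a set $S\subseteq(\mathbb F^n)^t$ with $|S|\ge2^{6\gamma\Lambda}$. For independent uniform $\lambda_1,\dots,\lambda_d\in\mathbb F^t$,*

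$$\mathbb E_\lambda H\Big(\sum_ig_i(\lambda_iY)\Big)\ge(1-4\gamma)n'.$$

*Proof.* **Step 1: conditioning.** We use the standard pigeonhole argument for reducing correlations, as in Raghavendra & Tan (2012). Take a long sequence of independent uniform $\lambda_j$. Put $W_j=\lambda_jY$ and

$$\phi_j=\mathbb E_\lambda H(W_{j+1}\mid W_1,\dots,W_j).$$

This sequence is nonincreasing and lies in $[0,n]$. So some $j\le d/\delta$ has $\phi_j-\phi_{j+d}\le\delta n$.

Put $A_i=W_{j+1+i}$ for $1\le i\le d$. Let $\omega$ consist of all the $\lambda$'s and the values of $W_1,\dots,W_{j+1}$. Write $H_\omega$ for entropy under the law of $Y$ given $\omega$. Conditioning reduces entropy, so it suffices to bound $\mathbb EH_\omega(\sum_ig_iA_i)$ from below.

**Step 2: each $A_i$ is close to a coset.** This is the entropic Balog–Szemerédi–Gowers argument (Tao, 2010). Fix the $\lambda$'s and the values of $W_1,\dots,W_j$. Put $A=A_i$, $W=W_{j+1}$ and $B=A+W$. Let $A'$ be a copy of $A$ that is conditionally independent of $A$ given $W$, and let $T=A+A'$. Submodularity gives

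$$H(T)+H(T,A,B)\le H(T,A)+H(T,B)\le2H(A)+2H(B).$$

Also $H(T,A,B)=H(A,A',W)=H(W)+2H(A|W)$. Hence

$$H(T|W)-H(A|W)\le2H(A)+2H(B)-H(W)-3H(A|W).$$

Each of $A,B,W$ has a uniform coefficient vector independent of $\lambda_1,\dots,\lambda_j$. So the right side has expectation $3(\phi_j-\phi_{j+1})\le3\delta n$.

Apply PFR to the law of $A_i$ given each $\omega$. We obtain subspaces $U_i=U_i(\omega)$ and errors $e_i$ with $\mathbb Ee_i\le33\delta n$.

**Step 3: entropy follows dimension.** Put $\mathbf A=(A_1,\dots,A_d)$ and $V=U_1\times\dots\times U_d$, and define

$$\xi=\sum_iH_\omega(A_i)-H_\omega(\mathbf A)+\sum_ie_i .$$

Then $\xi\ge e_i$ for every $i$, and

$$\mathbb E\xi\le\sum_{i=1}^d(\phi_{j+1}-\phi_{j+i})+33d\delta n\le34d\delta n=\frac{\gamma^2n}{2d}.$$

For any linear map $M$, the values $M\mathbf A$ and $\mathbf A\bmod V$ determine $\mathbf A$ up to an element of $V\cap\ker M$. Together with (7), this gives

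$$H_\omega(M\mathbf A)\ge H_\omega(\mathbf A)-\sum_iH_\omega(A_i\bmod U_i)-\dim(V\cap\ker M)\ge\dim MV-\xi.\tag{8}$$

**Step 4: the subspaces nearly coincide.** For $i\ge2$, the coefficient vector of $A_1+A_i$ is uniform and independent of $\lambda_1,\dots,\lambda_{j+1}$. By (8), $\mathbb E\dim(U_1+U_i)\le\phi_{j+1}+\mathbb E\xi$. By (7), $\mathbb E\dim U_i\ge\phi_{j+1}-\mathbb E\xi$. So the expected codimension of $U_1\cap U_i$ in $U_1$ is at most $2\mathbb E\xi$. Applying (8) once more,

$$\mathbb EH_\omega\Big(\sum_ig_iA_i\Big)\ge\mathbb E\dim\sum_ig_iU_i-\mathbb E\xi\ge\mathbb E\dim\sum_ig_iU_1-\gamma^2n.\tag{9}$$

**Step 5: $U_1$ is usually large.** Given $\omega$, the variable $Y$ is uniform on a subset of $S$. The tuple $(W_1,\dots,W_{j+1})$ takes at most $2^{\gamma\Lambda}$ values. So $H_\omega(Y)\ge4\gamma\Lambda$, except with probability at most $2^{-\gamma\Lambda}\le\gamma$.

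Suppose this holds, and let $r$ be the dimension of the span of those $\lambda$ with $H_\omega(\lambda Y)\le2\gamma n$. Choose a basis among them and extend it to a basis of $\mathbb F^t$. Subadditivity gives $4\gamma tn\le2\gamma nr+(t-r)n$, so $t-r\ge2\gamma t$.

The coefficient vector of $A_1$ is uniform and independent of this conditional law of $Y$. Hence $H_\omega(A_1)>2\gamma n$, except with further probability $2^{-2\gamma t}\le\gamma$. By Markov's inequality, $e_1\le\gamma n$ except with probability $\gamma$.

By (7), $\dim U_1\ge\gamma n$ with probability at least $1-3\gamma$. Since $g$ is a No instance, the right side of (9) is at least $(1-3\gamma)(1-\gamma)n'-\gamma^2n\ge(1-4\gamma)n'$. ∎

### C.2 MANY OUTPUT BLOCKS

We now extract repeatedly, as in Wigderson & Zuckerman (1999). Let $R=\lfloor\kappa\Lambda/n'\rfloor$, so that $(\kappa-\gamma)\Lambda\le Rn'\le\kappa\Lambda$. A *seed* $\sigma$ is an array of vectors $\lambda_{r,i}\in\mathbb F^t$, for $r\le R$ and $i\le d$. The number of seeds is bounded independently of $n$. Define

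$$\pi_\sigma(y)=(Z_1,\dots,Z_R),\qquad Z_r=\sum_ig_i(\lambda_{r,i}y).$$

**Lemma 5.** *If $g$ is a No instance and $Y$ is uniform on any nonempty set $S$, then*

$$\mathbb E_\sigma H(\pi_\sigma Y)\ge\min\{\kappa\Lambda,\log|S|\}-12\gamma\Lambda.$$

*Proof.* Suppose $0\le r<R$ and $rn'\le\log|S|-7\gamma\Lambda$. Given $Z_1,\dots,Z_r$, the variable $Y$ is uniform on a set. This set has size at least $2^{6\gamma\Lambda}$, except with probability $2^{-\gamma\Lambda}\le\gamma$. By Lemma 4,

$$\mathbb E_\sigma H(Z_{r+1}\mid Z_1,\dots,Z_r)\ge(1-5\gamma)n'.$$

Summing over these $r$ gives at least $(1-5\gamma)\min\{Rn',\log|S|-7\gamma\Lambda\}$, which implies the claim. ∎

### C.3 THE DATASET

The items are the $N_0=2^\Lambda$ vectors of $(\mathbb F^n)^t$, and $z=2^{t\lfloor\kappa n\rfloor}$. There is one query for each pair $(\sigma,y_0)$ of a seed and an item. Its positives are $y_0+\ker\pi_\sigma$. For $Y$ uniform on $S$, the definition of price gives

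$$\mathrm{price}(S)=\mathbb E_\sigma\big[\dim\ker\pi_\sigma-H(Y\mid\pi_\sigma Y)\big].\tag{10}$$

**No case.** Each kernel has dimension at least $(1-\kappa)\Lambda$. By Lemma 5, every nonempty set of size at most $z$ satisfies

$$\mathrm{price}(S)\ge(1-\kappa-12\gamma)\Lambda.\tag{11}$$

Applied to the set of all items, the lemma also gives

$$\mathbb E_\sigma\,\mathrm{rank}\,\pi_\sigma\ge(\kappa-12\gamma)\Lambda.\tag{12}$$

**Yes case.** Suppose that (12) holds, and use the cosets of $U^t$ as buckets. The image $\pi_\sigma(U^t)$ lies in $(\sum_ig_iU)^R$, which has dimension at most $(\kappa^2+\gamma)\Lambda$. By (10), for large $n$,

$$\mathrm{APE}\le(1-\kappa+12\gamma)\Lambda-t\lfloor\kappa n\rfloor+(\kappa^2+\gamma)\Lambda\le\big((1-\kappa)^2+14\gamma\big)\Lambda.\tag{13}$$

**Parameters.** For a rational $\beta\in(0,1]$, take disjoint copies of the dataset until there are $N=2^{\lceil\Lambda/\beta\rceil}$ items. The function $C$ is additive across copies, so (11) and (13) still hold.

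As $n\to\infty$, the ratio $\log z/\log N$ tends to $\kappa\beta$. Up to $O(\gamma)$, the bounds (13) and (11), divided by $\log N$, tend to $(1-\kappa)^2\beta$ and $(1-\kappa)\beta$. At $\kappa=\alpha/(\alpha+\tau)$ and $\beta=\alpha+\tau$, these three values are

$$\alpha,\qquad \frac{\tau^2}{\alpha+\tau}\le\eta,\qquad\tau.$$

Choose rational $\kappa,\beta$ sufficiently close to these, and then choose $\gamma$ sufficiently small. Now (13) makes the dataset low, and (11) makes it high.

**Reduction.** Take $d$ from the hypothesis. Given $g$, answer Yes if (12) fails, which cannot happen in the No case. Otherwise build the dataset, and answer Yes exactly when the assumed distinguisher reports that it is low. The dataset has size $2^{O(n)}$, so this solves $\mathrm{ZB}(\kappa,\gamma,d)$ in time $2^{O(n)}$. This proves Theorem 2. ∎

**Proof of Corollary 4.** Represent each of the $N_0$ items $y$ by the constant-size set $\{(\sigma,\pi_\sigma y)\}_\sigma$, and take $p=z$. In the Yes case, the items of $U^t$ have a union of size $O(N_0^{\kappa^2+\gamma})$. In the No case, Lemma 5 shows that any $p$ items have a union of size at least $N_0^{\kappa-12\gamma-o(1)}$. Take $\gamma$ sufficiently small. ∎

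## D PROOF OF THEOREM 3

### D.1 THE TWO DISTRIBUTIONS

Choose $\kappa,\beta,\gamma$ as in Appendix C.3. Take $d=\lceil4/\gamma\rceil$, the corresponding $t$, and $n'=n+\lfloor\sqrt n\rfloor$.

Draw uniform subspaces $U\subseteq\mathbb F^n$ and $U'\subseteq\mathbb F^{n'}$ of dimensions $u=\lfloor\kappa n\rfloor$ and $u'$. Then draw the $g_i$ independently and uniformly subject to $g_iU\subseteq U'$.

- Under $\mathcal P$, take $u'=\lfloor(\kappa+\gamma)n'\rfloor$. Every sample is a Yes instance.
- Under $\mathcal N$, take $u'=n'$. The maps are then uniform.

We use the same names for the laws of the resulting datasets.

If the No condition fails, some $u_0=\lceil\gamma n\rceil$ independent vectors and $v_0=\lceil\gamma n'\rceil$ independent functionals define a common zero block. Under $\mathcal N$, this has probability at most $2^{u_0n+v_0n'-du_0v_0}=o(1)$.

### D.2 SMALL PATTERNS HAVE THE SAME COUNTS

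Let $t\le D=o(n^{1/4})$. A *pattern* is a subspace $\mathcal R\subseteq(\mathbb F^r)^d$ with $r\le D$. Let $T_{\mathcal R}(g)$ count the linear maps $\psi:\mathbb F^r\to\mathbb F^n$ such that $\sum_ig_i\psi(c_i)=0$ for all $(c_1,\dots,c_d)\in\mathcal R$. For a subspace $K\subseteq\mathbb F^r$, put

$$\rho(K)=\dim(\mathcal R\cap K^d),\qquad\chi(K)=n(r-\dim K)-n'(\dim\mathcal R-\rho(K)),$$

and let $\chi^*=\max_K\chi(K)$. The next lemma is a finite-field analogue of a formula of Crawley-Boevey (1996), extended to the planted law.

**Lemma 6.** *Under both laws, with probability $1-o(1)$, every pattern satisfies $T_{\mathcal R}(g)=2^{\chi^*}$.*

*Proof.* Counting unknowns and equations for the maps that vanish on $K$ gives $T_{\mathcal R}\ge2^{\chi(K)}$. So $T_{\mathcal R}$ is a power of two that is at least $2^{\chi^*}$.

A difference of two values of $\chi$ has the form $ni-n'j$, with integers $i,j$ and $|i|\le D$. Unless $i=j=0$, its absolute value is at least $\lfloor\sqrt n\rfloor$. The function $\chi$ is supermodular. If it had two maximizers, their sum and intersection would be maximizers of different dimensions, which is impossible. So the maximizer $K^*$ is unique, and all other values are at most $\chi^*-\lfloor\sqrt n\rfloor$.

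Fix $U$ and $U'$. Classify the maps $\psi$ by $K=\ker\psi$ and $K_1=\psi^{-1}(U)$. A class contains at most

$$2^{u(\dim K_1-\dim K)+n(r-\dim K_1)}$$

maps. The coordinatewise image $\psi(\mathcal R)$ has dimension $\dim\mathcal R-\rho(K)$, and meets $U^d$ in dimension $\rho(K_1)-\rho(K)$. So each map in the class is counted with probability

$$2^{-u'(\rho(K_1)-\rho(K))-n'(\dim\mathcal R-\rho(K_1))}.$$

Put $\vartheta=u/n$, which is at most $u'/n'$ for large $n$. The class contributes at most $2^{\vartheta\chi(K)+(1-\vartheta)\chi(K_1)}$ to $\mathbb ET_{\mathcal R}$. This is $2^{\chi^*}$ when $K=K_1=K^*$, and at most $2^{\chi^*-\Omega(\sqrt n)}$ otherwise.

There are at most $2^{2D^2}$ classes. Markov's inequality, applied to $T_{\mathcal R}/2^{\chi^*}-1$, gives

$$\Pr[T_{\mathcal R}\ne2^{\chi^*}]\le2^{2D^2-\Omega(\sqrt n)}.$$

A union bound over the $2^{O(D^2)}$ patterns finishes the proof. ∎

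### D.3 PROOF

Each $|\ker\pi_\sigma|$ is a pattern count with $r=t$. On the event of Lemma 6, the ranks of the maps $\pi_\sigma$ therefore take the same values under both laws. These values satisfy (12), because $\mathcal N$ gives No instances with probability $1-o(1)$. Part 1 now follows from (11) and (13).

For part 2, an entry of the interaction matrix depends only on the restriction of the $g_i$ to the span of the $t$ blocks of $y-y_0$. Take $D=t\max(1,\deg f)$. Then $f$ is a sum of functions, each depending on the restriction of the $g_i$ to a fixed subspace of dimension at most $D$.

Let $\bar f$ be the average of $f$ over the changes of basis $g_i\mapsto Bg_iA$, with $A$ and $B$ invertible. Both laws are invariant under these changes. So, under each law, $\bar f$ has the same mean as $f$ and no larger variance.

Averaging over $A$ replaces each fixed subspace by the image of a uniform injection $\psi$. Averaging over $B$ leaves a function of the kernel of $(c_i)\mapsto\sum_ig_i\psi(c_i)$. Thus $\bar f$ is determined by the numbers of injections that have each possible kernel of this kind.

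The pattern counts determine these numbers. Möbius inversion over $\mathcal R$ gives the corresponding numbers for all maps $\psi$. The non-injective maps are injections from proper quotients of $\mathbb F^r$, and can be subtracted by induction on $r$.

By Lemma 6, $\bar f$ therefore equals one and the same constant $f_0$ under both laws, except with probability $p=o(1)$. Under either law, Cauchy–Schwarz gives

$$(\mathbb E\bar f-f_0)^2\le p\,\big(\mathrm{Var}\,\bar f+(\mathbb E\bar f-f_0)^2\big).$$

Hence $|\mathbb Ef-f_0|\le\sqrt{p/(1-p)}\,\sqrt{\mathrm{Var}f}$ under each law. The triangle inequality proves part 2. ∎
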